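# Depth Compression of Neural Networks Is Hard over Known Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep neural network may compute a function that a much shallower network could compute equally well. Burstein and Wilmes showed that finding the shallower network can be hard when the input distribution is unknown and the weights are not allowed to grow. We remove both restrictions. Assuming Ring-LWE and that logarithmic space is not contained in nonuniform $\mathrm{TC}^0$, we construct networks of logarithmic depth that have lossless depth-3 compressions over the uniform distribution on the hypercube. Yet no efficient algorithm, given their weights, finds a network of any constant depth and any polynomial size that does noticeably better than predicting zero. The same networks are hard over the standard Gaussian, where they have lossless depth-5 compressions. Over a known but less simple distribution, we rule out polylogarithmic depth unless all of polynomial time can be parallelized. We also strengthen both Burstein–Wilmes bounds in their original model.

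## 1 Introduction

The neurons in one layer of a network can be evaluated simultaneously, but the layers must be evaluated in order. Depth therefore limits the speed of inference however much hardware is available. One would like an algorithm that takes a deep "teacher" network and returns a shallow "student" whenever an accurate one exists.

The usual approach is distillation [16], which trains the student on the teacher's outputs. An algorithm that holds the teacher's weights could in principle do much more. Boix-Adserà [4] gives settings where distillation is far cheaper than learning. Lower bounds for learning [10,12], or for distillation through a query interface [14], consequently do not settle the question. Neither do depth separations such as Safran's recent hierarchy [23], which concern teachers with no good shallow student. Guarantees for reducing width [25] leave the depth unchanged.

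The closest earlier work is that of Burstein and Wilmes [7]. They prove that removing even one layer can require exponential statistical query complexity, although a lossless depth-3 student exists. Their teacher is the linear map $x\mapsto\Lambda^d x_{n+1}$, and their distribution hides a parity in a tiny perturbation of the last coordinate. The difficulty disappears if the algorithm is told which distribution it faces. It also disappears if the student's weight bound is raised from $\Lambda$ to $\Lambda^{d/(d-1)}$. For known distributions they rule out only *local* algorithms, and they suggest smoothness near the data as an assumption that might make compression feasible.

Our goal is a lower bound against all efficient algorithms when the distribution is known and simple. Our main result, Theorem 1, gives one for the uniform and Gaussian distributions. The student may have any constant depth, any polynomial size, and weights of unrestricted magnitude. The teacher is constant on a large neighborhood of every point of the hypercube, so smoothness does not help. Theorem 2 obtains a larger depth gap over a more complicated known distribution. These two theorems are conditional. Theorem 3 returns to the model of [7] and strengthens its unconditional bound and its bound from noisy parities.

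The main idea is to disguise a depth-3 function $F$ so that its deep representation cannot be told apart from a representation of $F\cdot h$, where $h$ is any function computable in logarithmic space. An algorithm that compresses the first must compress the second, and multiplying its output by $F$ gives a shallow approximation of $h$. The disguise adapts the constraint-hiding pseudorandom functions of Canetti and Chen [8], which use the encodings of Gentry, Gorbunov and Halevi [13]. The function $F$ is a variant of that of Banerjee, Peikert and Rosen [1]. Deriving hardness from a language that cannot be parallelized follows work on time-lock puzzles [2]. Our contribution is the reduction to depth compression, and we prove the properties of the encoding that it needs.

## 2 Compression and Parallel Computation

Following [7], let $\mathrm{NN}_{\Lambda,d}$ be the class of compositions of $d$ layers $x\mapsto\sigma(Wx+b)$, with $\|W\|_F\le\Lambda$ and $\sigma$ a 1-Lipschitz activation. An *$(\varepsilon,\mathcal H)$-compression* of $f$ over $D$ is a map $g\in\mathcal H$ with $\mathbb E_D(f-g)^2<\varepsilon$. A compression is *lossless* if its error is zero.

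Algorithms need finite descriptions of networks. Call a network *standard* if its weights and biases are rational and each activation is the identity, the ReLU $[t]_+$, or $\mathrm{clip}(t)=\max(-1,\min(1,t))$. Its *size* is the length of its binary description.

An *efficient* algorithm is a family of randomized circuits of polynomial size. Two distributions are *indistinguishable* if every efficient algorithm has advantage $n^{-\omega(1)}$ in telling them apart. Threshold circuits have polynomially bounded integer weights. The classes $\mathrm{TC}^0$, $\mathrm{NC}^1$ and $\mathrm{NC}$ are nonuniform throughout, and $\mathrm L$ denotes logarithmic space.

We ask very little of a compression algorithm.

**Definition 1.** *An algorithm* weakly compresses *a random instance $(f,D)$ to depth $\Delta(n)$ if, for some $\varepsilon=1/\mathrm{poly}(n)$ and all large $n$, with probability at least $\varepsilon$ it outputs a standard network $g$ of depth at most $\Delta(n)$ such that*
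$$\mathbb E_D(f-g)^2\le \mathbb E_D f^2-\varepsilon .$$
*The algorithm receives the weights of $f$ and a procedure for sampling $D$.*

For $N$ a power of two, let $R=\mathbb Z[X]/(X^N+1)$ and $R_q=R/qR$. For a matrix over $R$, write $\|\cdot\|_\infty$ for the largest absolute value of a coefficient.

**Ring-LWE Hypothesis.** There is a constant $\alpha>0$ and, for each $N$,

- a modulus $2^{N^\alpha}\le q\le 2^N$, computable in time $\mathrm{poly}(N)$, that is a product of distinct primes $p\le\mathrm{poly}(N)$ with $p\equiv1\pmod{2N}$, and
- a distribution $\chi$ on $R$, samplable in time $\mathrm{poly}(N)$ and supported on elements of norm at most $\beta=\mathrm{poly}(N)$,

such that any polynomial number of pairs $(a_j,a_js+e_j)$, with $a_j\in R_q$ uniform and $s,e_j\sim\chi$, are jointly indistinguishable from uniform.

This is the usual decision problem [19] with a subexponential modulus. See [22] for its relation to worst-case lattice problems for arbitrary moduli.

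Let $U_n$ be the uniform distribution on $\{\pm1\}^n$ and $\mathcal N_n$ the standard Gaussian on $\mathbb R^n$.

**Theorem 1.** *Assume the Ring-LWE hypothesis. There are $\Lambda=\mathrm{poly}(n)$ and a random standard network $f\in\mathrm{NN}_{\Lambda,O(\log n)}$, samplable in polynomial time, such that*

1. *with probability $1-O(2^{-n})$, $f$ has a lossless compression in $\mathrm{NN}_{\Lambda,3}$ over $U_n$ and agrees on all of $\mathbb R^n$ with a network in $\mathrm{NN}_{\Lambda,5}$, both standard and of polynomial size;*
2. *but if an efficient algorithm weakly compresses $f$ to depth $\Delta(n)$ over $U_n$ or over $\mathcal N_n$, then every language in $\mathrm L$ has polynomial-size threshold circuits of depth $O(\Delta(\nu^c))$ on inputs of length $\nu$, for a constant $c$ depending on the language.*

*Moreover, $f:\mathbb R^n\to[-1,1]$ is $4n^{3/2}$-Lipschitz, satisfies $\mathbb E_{\mathcal N_n}f^2\ge1/2$, and is identically $1$ or identically $-1$ on the $\ell_\infty$-ball of radius $1/2$ around each point of the hypercube.*

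Thus no constant depth is achievable unless $\mathrm L\subseteq\mathrm{TC}^0$, which would imply $\mathrm{TC}^0=\mathrm{NC}^1$. If some language in $\mathrm L$ needs threshold depth $\Omega(\log \nu)$ at polynomial size, then the teacher's depth cannot be reduced by more than a constant factor. Dividing $f$ by $4n^2$ gives a 1-Lipschitz teacher for which both numbered claims still hold.

Some circuit lower bound must be assumed, as with depth separations for well-behaved functions [24]. If $\mathrm P\subseteq\mathrm{TC}^0$, then constant-depth circuits can evaluate our teachers on the hypercube from their descriptions. Hardwiring the description and applying Lemma 3 below would compress each teacher losslessly to constant depth.

With a less simple distribution, which the algorithm still knows, the gap becomes much larger.

**Theorem 2.** *Assume the Ring-LWE hypothesis and let $\mathcal L\in\mathrm P$. There are a fixed standard network $f$ of size $\mathrm{poly}(n)$ and an efficiently generated random circuit that samples a distribution $D$ on a hypercube, such that*

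1. *$f$ has a lossless compression over $D$ by a ReLU network with one hidden layer, of polynomial size and weights;*
2. *but if an efficient algorithm weakly compresses $(f,D)$ to depth $\Delta(n)$, then $\mathcal L$ has polynomial-size threshold circuits of depth $O(\Delta(n))$.*

Hence polylogarithmic depth is out of reach unless $\mathrm P\subseteq\mathrm{NC}$. In that case, conversely, these teachers can be compressed to polylogarithmic depth.

Finally we return to the setting of [7], where the student must lie in $\mathrm{NN}_{\Lambda,d-1}$. A statistical query $\phi$ with values in $[0,1]$ is answered by some $v$ with $|\sqrt v-\sqrt{\mathbb E_D\phi}|<\tau$. An algorithm making $Q$ queries has *total complexity* $\max(Q,1/\tau)$. The *LPN hypothesis* says that parities cannot be learned in polynomial time from uniform examples at any constant noise rate in $(0,1/2)$.

**Theorem 3.** *Fix $d\ge4$ and $0<\varepsilon<1/2$, and let $\Lambda$ be a large integer.*

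(a) *There are $f\in\mathrm{NN}_{\Lambda,d}$ and a family $\mathcal D$ of distributions on a hypercube, on which $f=\pm1$, such that $f$ has a lossless compression in $\mathrm{NN}_{\Lambda,3}$ over each $D\in\mathcal D$, but finding a $(1-\varepsilon,\mathrm{NN}_{\Lambda,d-1})$-compression with constant probability has total complexity $\exp(\Omega(\Lambda^6))$.*

(b) *Under the LPN hypothesis, no polynomial-time algorithm finds such a compression with constant probability, even if it is given the full probability table of $D$ and is promised that $f\in\mathrm{NN}_{\Lambda,d}$ has an $(\varepsilon,\mathrm{NN}_{\Lambda,1})$-compression over $D$. Here activations are described as rational piecewise linear functions.*

For fixed $d\ge 4$, part (a) improves the bound $\exp(\Omega(\Lambda))$ of [7, Theorem 1], using Boolean inputs and allowing nearly trivial error. Part (b) removes the unknown distribution from [7, Theorem 2] under the same hypothesis.

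## 3 Compression vs. Logarithmic Space

We begin with two observations that turn weak compression into exact computation.

**Lemma 1.** *Suppose an efficient algorithm weakly compresses $(f,D)$ to depth $\Delta$, where $|f|\le1$. Then there is an efficient algorithm that, on every input, returns a standard network $g$ of depth at most $\Delta+1$ with $|g|\le1$, and that satisfies $\mathbb E\,f(x)g(x)\ge\delta$ for some $\delta=1/\mathrm{poly}(n)$. The expectation is over the instance, the coins, and $x\sim D$.*

*Proof.* Run the given algorithm, replace a malformed or overly deep output by zero, and clip the result. Clipping cannot increase the error, so a successful run gives $\mathbb E_Dfg\ge\varepsilon/2$.

Estimate $\mathbb E_Dfg$ within $\varepsilon/8$, with failure probability $2^{-n}$. Return $g$ if the estimate is at least $\varepsilon/4$, and zero otherwise. When the estimate is accurate, successful outputs are kept and negatively correlated outputs are discarded. The expected correlation is therefore at least $\varepsilon^2/2-2^{1-n}$. ∎

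**Lemma 2.** *Let $h:\{\pm1\}^n\to\{\pm1\}$. Let $\Psi$ be a random standard network of depth at most $\Delta$ and size at most $S$, with $|\Psi|\le 1$ on the hypercube. If $h(y)\,\mathbb E\Psi(y)\ge\delta$ for every $y$, then $h$ has threshold circuits of depth $O(\Delta)$ and size $\mathrm{poly}(S,n,1/\delta)$.*

*Proof.* By Hoeffding's inequality and a union bound, some $O(n/\delta^2)$ samples of $\Psi$ have a sum whose sign is $h(y)$ for every $y$. After clearing denominators, evaluating this sum involves only integers with polynomially many bits. Iterated addition, multiplication of two integers, and comparison have constant-depth threshold circuits of polynomial size [9]. Each layer therefore costs constant depth. ∎

Next we pass from Boolean to real inputs, using a cutoff in the style of [10,12]. Let
$$\gamma(x)=\Big[1-\sum_{i=1}^n\big[2-4n|x_i|\big]_+\Big]_+ ,\qquad F^\sharp(x)=\gamma(x)\,F(\operatorname{sgn}x)$$
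for $F:\{\pm1\}^n\to\{\pm1\}$. The cutoff is $4n^{3/2}$-Lipschitz. It vanishes if some $|x_i|\le1/(4n)$ and equals one if all $|x_i|\ge1/(2n)$. The latter event has Gaussian probability at least $1-1/\sqrt{2\pi}>1/2$. Hence every $F^\sharp$ has the properties in the last sentence of Theorem 1.

Say that a ReLU network $H$ with an affine output layer *sign-represents* $F$ if $FH\ge1$ on the hypercube. A threshold circuit of depth $k$ gives such a network with $k$ hidden layers, since $\mathbf 1(t\ge0)=[t+1]_+-[t]_+$ for integers $t$.

**Lemma 3.** *If $H$ sign-represents $F$ with $k\ge1$ hidden layers, then $F$ is computed on the hypercube by a standard network of depth $k+1$, and $F^\sharp$ is computed on $\mathbb R^n$ by one of depth $k+3$. Both are efficiently constructible from $H$, with polynomial growth in size and weights.*

*Proof.* The first network is $\mathrm{clip}\circ H$.

For the second, begin with the neurons $[4nx_i+j]_+$ for $j=-2,\dots,2$. Both $\mathrm{clip}(4nx_i)$ and $[2-4n|x_i|]_+$ are affine functions of these. Use the next $k$ layers to compute $\gamma$ and to run $H$ on the clipped coordinates. With two more layers, output
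$$[H+\gamma]_+-[H-\gamma]_+-[\gamma]_+=\max(-\gamma,\min(\gamma,H)).$$
This is zero if $\gamma=0$. Otherwise the clipped vector equals $\operatorname{sgn}x$, so $|H|\ge1\ge\gamma$ and the output is $F^\sharp(x)$. ∎

We now describe the computations to be hidden in the teacher. Put $m=n^2$, and read indices of $z\in\{\pm1\}^n$ modulo $n$. A *program* $\pi$ is a list of $n\times n$ signed permutation matrices $M_{i,b}$, for $1\le i\le m$ and $b=\pm1$. It *computes* $h$ if
$$e_1^\top M_{1,z_1}\cdots M_{m,z_m}=h(z)\,e_1^\top\qquad\text{for all }z.$$
The trivial program $\pi_0$ consists of identity matrices and computes the constant $1$. The next lemma is the Euler tour argument of [11,18].

**Lemma 4.** *For every language in $\mathrm L$ there is a constant $c$ such that, for all $\nu\ge2$, its $\pm1$ indicator on length $\nu$, viewed as a function of the first $\nu$ of $n=\nu^c$ variables, is computed by a program.*

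*Proof.* Take a deterministic acyclic branching program of polynomial size for the language, with two sinks and a start node that is not a sink. On input $z$, the edges consistent with $z$ form two trees, one containing each sink.

Split every edge into two half-edges, and let $J$ be the number of half-edges. Attach $J$ additional dummy half-edges to the accepting sink. Let $\rho$ cyclically permute the half-edges at each node, with the dummies consecutive. Let $\lambda_z$ exchange the two halves of each edge consistent with $z$. Thus $\lambda_z$ is a product of transpositions, each controlled by one variable.

Multiplying a permutation by a transposition that joins two of its cycles merges those cycles. So the half-edges at the nodes of each tree form a single cycle of $\rho\lambda_z$. Follow this cycle from a half-edge at the start node, which we number $1$. On a rejected input we never meet a dummy. On an accepted input we reach the first dummy at some time between $1$ and $J$, and so are on a dummy at time $J$.

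Let $\Pi_z$ be the matrix of these $J$ steps, acting on row vectors. Let $Z$ be diagonal, with $-1$ on the dummies and $1$ elsewhere. Then $e_1^\top\Pi_zZ\Pi_z^{-1}$ is $-e_1^\top$ on accepted inputs and $e_1^\top$ otherwise. This product has polynomial dimension and polynomially many factors, each depending on at most one variable. Choose $n$ larger than both numbers, place one factor in each of the $n$ passes over the input, and pad with identities. ∎

The shallow function is defined as follows. Write $\mathrm{ct}$ for the constant coefficient of a ring element. For $u\in\mathbb Z_q$, let $\mathrm{sq}(u)=1$ if the representative of $u$ in $(-q/2,q/2)$ is nonnegative, and $\mathrm{sq}(u)=-1$ otherwise. Given $a\in R_q$ and $s_{i,b}\in R$, set
$$u(z)=\mathrm{ct}\Big(a\prod_{i=1}^m s_{i,z_i}\Big),\qquad F(z)=\mathrm{sq}(u(z)).\tag{1}$$
To represent it, we combine the discrete logarithm method of [1] with Fourier sampling as in [6].

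**Lemma 5.** *Every $F$ of the form (1) is sign-represented by a ReLU network with two hidden layers, whose size and weights are $\mathrm{poly}(n,N)$.*

*Proof.* The function $(\mathrm{sq}+1)/2$ is the indicator of an interval. Its $j$th Fourier coefficient, for $0<j<q$, has absolute value at most $1/(2\min(j,q-j))$. So the Fourier coefficients of $\mathrm{sq}$ have total absolute value $B=O(\log q)$, and
$$\mathrm{sq}(u)=B\,\mathbb E_j\cos(2\pi ju/q+\varphi_j)$$
for suitable phases and a suitable distribution on $j$. By Hoeffding's inequality and a union bound over $z$, there are $T=O(nB^2)$ frequencies $j_t$ with
$$\Big|F(z)-\frac BT\sum_{t=1}^T\cos\big(2\pi j_tu(z)/q+\varphi_{j_t}\big)\Big|\le\frac14\quad\text{for all }z.\tag{2}$$

For each prime $p\mid q$, the polynomial $X^N+1$ has $N$ roots $\zeta\in\mathbb F_p$, and $\mathrm{ct}(r)\equiv N^{-1}\sum_\zeta r(\zeta)\pmod p$ for every $r\in R$. By the Chinese remainder theorem there are constants $c_{t,p,\zeta}$ such that $j_tu(z)/q$ is congruent modulo $1$ to
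$$\theta_t(z)=\sum_{p\mid q}\sum_\zeta\frac1p\Big(c_{t,p,\zeta}\prod_i s_{i,z_i}(\zeta)\bmod p\Big).$$

Take discrete logarithms in $\mathbb F_p$ with values in $\{0,\dots,p-2\}$, and set $\log0=mp$. Each summand is then determined by the integer $\sum_i\log s_{i,z_i}(\zeta)$. This integer lies in $[0,m^2p]$ and is an affine function of $z$. Any $[0,1]$-valued function of it is an affine combination of $m^2p$ ReLUs with bounded coefficients. One hidden layer therefore computes every $\theta_t$ exactly.

Each $\theta_t$ lies in $[0,N\log_2q]$. A second hidden layer of polynomial size, with rational weights, approximates the cosines on this interval closely enough to change the average in (2) by at most $1/4$. Doubling the output gives the required network. ∎

We turn to the deep representation. Let $N$ be the least power of two with $N^\alpha\ge6nm$. Then $N=\mathrm{poly}(n)$ and $q\ge2^{6nm}$. The following is our version of the encoding in [8]. It uses an approximate form of the gadget trapdoor of [21] and a sampler in the style of [20].

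**Lemma 6.** *There is a polynomial-time randomized algorithm that maps a program $\pi$ to a function $F$ of the form (1) and a key $K=(v,(C_{i,b}))$, consisting of a row vector over $R_q$ and square matrices over $R$, with the following properties. Put*
$$V_K(z)=\mathrm{sq}\big(\mathrm{ct}(v\,C_{1,z_1}\cdots C_{m,z_m}e_1)\big).$$

1. *If $\pi$ computes $h$, then with probability $1-O(2^{-n})$ we have $V_K(z)=F(z)h(z)$ for all $z$.*
2. *Under the Ring-LWE hypothesis, the keys of any two programs are indistinguishable.*

*Proof.* Let $\ell=\lceil\log_2q\rceil$ and $k=n\ell+1$. We may assume that $\beta\ge1$ and that $n$ is large enough that $3kN\beta\le2^n$. Let $G=I_n\otimes(1,2,\dots,2^{\ell-1})$. For a matrix $Y$ over $R_q$ with $n$ rows, binary expansion gives a matrix $G^{-1}(Y)$ with coefficients in $\{0,1\}$ such that $G\,G^{-1}(Y)=Y$.

*Construction.* For $0\le i<m$, choose a uniform column $a_i\in R_q^n$. Choose $r_i\in R^{n\ell}$ and $E_i\in R^{n\times n\ell}$ with independent entries from $\chi$. Set
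$$A_i=\big[\,a_i\mid G-a_ir_i^\top-E_i\,\big],\qquad T_i=\begin{bmatrix}r_i^\top\\ I\end{bmatrix},$$
so that $A_iT_i=G-E_i$. Let $A_m\in R_q^{n\times k}$ be uniform.

For $1\le i\le m$ and $b=\pm1$, choose $s'_{i,b}\sim\chi$ and $E_{i,b}\sim\chi^{n\times k}$. Choose $P_{i,b}\in R^{k\times k}$ with independent coefficients uniform in $\{0,\dots,2^n-1\}$. Set
$$s_{i,b}=1+2s'_{i,b},\qquad Y_{i,b}=M_{i,b}(s_{i,b}A_i+E_{i,b}),$$
$$C_{i,b}=P_{i,b}+T_{i-1}\,G^{-1}(Y_{i,b}-A_{i-1}P_{i,b}).$$
Let $v=e_1^\top A_0$, and define $F$ by (1) with $a=e_1^\top A_me_1$.

*Correctness.* The construction gives $\|C_{i,b}\|_\infty\le2^{n+1}$ and
$$A_{i-1}C_{i,b}=s_{i,b}M_{i,b}A_i+E'_{i,b},\qquad\|E'_{i,b}\|_\infty\le kN\beta.$$
Fix $z$ and write $S_j=\prod_{i\le j}s_{i,z_i}$. Then $\|S_j\|_\infty\le(3N\beta)^j\le2^{nj}$. By induction,
$$vC_{1,z_1}\cdots C_{j,z_j}=S_j\,e_1^\top M_{1,z_1}\cdots M_{j,z_j}A_j+w_j,$$
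where $w_0=0$ and $\|w_j\|_\infty\le2^{2n}\|w_{j-1}\|_\infty+2^{n(j+1)}$. This gives $\|w_j\|_\infty\le2^{3nj}$.

The argument of $\mathrm{sq}$ in $V_K(z)$ is therefore within $2^{3nm}$ of $h(z)u(z)$. So $V_K(z)=h(z)F(z)$ unless $u(z)$ is one of at most $5\cdot2^{3nm}$ residues near $0$ or $q/2$.

Condition on the $s_{i,b}$. The integer $\mathrm{ct}(S_m)$ is odd, hence nonzero, and has absolute value at most $2^{nm}$. Now $u(z)$ is $\mathrm{ct}(S_m)\mathrm{ct}(a)$ plus terms independent of the uniform residue $\mathrm{ct}(a)$. It thus takes any given value with probability at most $\gcd(\mathrm{ct}(S_m),q)/q\le2^{nm}/q$. A union bound over $z$ gives failure probability at most $5\cdot2^{n+4nm}/q\le5\cdot2^{-n}$.

*Indistinguishability.* Let $\mathcal K_i$ be the following distribution of keys. The matrix $A_i$ is uniform. Each $C_{j,b}$ with $j>i$ is replaced by the independent matrix $P_{j,b}$. Everything else is generated as above. Then $\mathcal K_m$ is the true distribution, and $\mathcal K_0$ does not depend on $\pi$. We pass from $\mathcal K_i$ to $\mathcal K_{i-1}$ in three steps.

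First, $s_{i,b}A_i+E_{i,b}=A_i+\big(s'_{i,b}(2A_i)+E_{i,b}\big)$, and $2A_i$ is uniform because $q$ is odd. Apply the hypothesis once for each $b$. Since $M_{i,b}$ is invertible, this replaces $Y_{i,1}$ and $Y_{i,-1}$ by fresh uniform matrices.

Second, $Y_{i,b}-A_{i-1}P_{i,b}$ is now uniform and independent of $P_{i,b}$ and of all other choices. Hence $C_{i,b}$ is $P_{i,b}$ plus an independent shift of norm at most $kN\beta$. Removing the shift changes the joint distribution by at most $k^3N^2\beta\,2^{-n}$ in total variation.

Third, $r_{i-1}$ and $E_{i-1}$ now occur only in $A_{i-1}$. Applying the hypothesis once for each entry of $r_{i-1}$ makes $A_{i-1}$ uniform. This is $\mathcal K_{i-1}$.

There are polynomially many steps in all, so $\mathcal K_m$ and $\mathcal K_0$ are indistinguishable. ∎

*Proof of Theorem 1.* Given $K$, evaluate the product defining $V_K$ over $R$ by a balanced binary tree. All integers have polynomially many bits, so each level has constant threshold depth [9]. To apply $\mathrm{sq}$, add the precomputed residues $\pm2^j\bmod q$ selected by the bits of the result, and compare the sum with polynomially many multiples of $q/2$. This constructs a threshold circuit of depth $O(\log n)$ for $V_K$ in polynomial time. Lemma 3 converts it to a standard network $f_K$ computing $V_K^\sharp$.

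The teacher is $f=f_K$, where $K$ is a key for the trivial program $\pi_0$. By Lemma 6, $f=F^\sharp$ with probability $1-O(2^{-n})$. Lemmas 5 and 3 then prove the first claim.

For the second claim, write a sample from either distribution as a coordinatewise product $t\circ z$, where $z\sim U_n$ is independent of the vector of magnitudes $t$. Over $U_n$ we have $t=(1,\dots,1)$. In the Gaussian case we sample $t$ to a sufficiently large polynomial number of bits. A standard network of size $S$ is $2^{\mathrm{poly}(S)}$-Lipschitz, and our outputs are bounded, so this changes all expectations, including those in Lemma 1, by an exponentially small amount.

Let $\mathcal A$ and $\delta$ be given by Lemma 1. For a program $\pi$ and a point $z$, define
$$\Phi(\pi,z)=\mathbb E\big[f_K(t\circ z)\,g(t\circ z)\big],$$
where $K$ is a random key for $\pi$, $g=\mathcal A(f_K)$, and $t$ is independent. By Lemma 1,
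$$\mathbb E_{z\sim U_n}\Phi(\pi_0,z)\ge\delta.$$
The quantity inside the expectation defining $\Phi$ is bounded, and can be sampled efficiently from $K$ and $z$ without knowing $F$. Lemma 6 therefore gives, for large $n$,
$$|\Phi(\pi,z)-\Phi(\pi_0,z)|\le\delta/4\qquad\text{for all }\pi,z.\tag{3}$$
The bound is uniform because a distinguisher may hardwire the worst $\pi$ and $z$ for each $n$.

Let $h$ be computed by a program, as in Lemma 4. For $r\in\{\pm1\}^n$, exchange $M_{i,1}$ and $M_{i,-1}$ whenever $r_i=-1$. The resulting program $\pi_r$ computes $z\mapsto h(r\circ z)$. Draw $r$ uniformly, draw $(F,K)$ from $\pi_r$, let $g=\mathcal A(f_K)$, and draw $t$. Define
$$\Psi(y)=\gamma(t)\,F(r\circ y)\,g(t\circ r\circ y).$$
Except with probability $O(2^{-n})$, we have $f_K(t\circ r\circ y)=\gamma(t)F(r\circ y)h(y)$. For each fixed $y$, the point $r\circ y$ is uniform. Hence (3) gives, for *every* $y$,
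$$\begin{aligned}h(y)\,\mathbb E\Psi(y)&\ge\mathbb E_r\Phi(\pi_r,r\circ y)-O(2^{-n})\\&\ge\mathbb E_r\Phi(\pi_0,r\circ y)-\delta/4-O(2^{-n})\ \ge\ \delta/2.\end{aligned}$$

Finally, $F$ has depth 3 by Lemmas 5 and 3, and $Fg=|F+g|-1$ whenever $F=\pm1$ and $|g|\le1$. So for each outcome of the random choices, $\Psi$ is a standard network of polynomial size and depth $\Delta+O(1)$. Lemma 2 completes the proof. ∎

## 4 Compression vs. Polynomial Time

For Theorem 2, each input will carry an encryption of its own label. We use Yao's garbled circuits [26] to pass from random inputs to worst-case inputs. The pseudorandomness property we need is a form of the *blindness* of [5].

**Lemma 7.** *Assume the Ring-LWE hypothesis, and let $h:\{\pm1\}^n\to\{\pm1\}$ be computable in polynomial time. There are a polynomial-time function $h^*:\{\pm1\}^{n'}\to\{\pm1\}$ with $n'=\mathrm{poly}(n)$, a random sign $\eta$, and a random map $Z:\{\pm1\}^n\to\{\pm1\}^{n'}$ such that*

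1. *each output of $Z$ depends on at most one input;*
2. *$h^*(Z(y))=\eta\,h(y)$ for all $y$;*
3. *for each $y$, $Z(y)$ is indistinguishable from uniform.*

*Proof.* The hypothesis implies one-way functions, and hence pseudorandom generators of any polynomial stretch. Take a circuit of fan-in two for $h$. Give each wire a random sign $c$ and, for each value $b=\pm1$, a *label* consisting of an independent $n$-bit seed and the *color* $cb$. Expand each seed into separate pads for all of its uses below.

Each gate has a table of four rows, indexed by the colors of its input labels. A row contains the appropriate output label, XORed with one pad from each of those two input labels. Let $Z(y)$ consist of the input labels selected by $y$, all the tables, and the sign $\eta c_{\rm out}$, where $\eta$ is uniform.

On any string of this format, $h^*$ proceeds through the gates and decrypts the row selected by the current colors. It returns the final color times the last sign. The first two claims follow.

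Fix $y$, and call a label or row *active* if this evaluation uses it. Process the wires in topological order, replacing the pads of each inactive label by uniform strings. When a wire is reached, its inactive seed is stored only in inactive rows of the gate that produces it, if there is one. Each of those rows is already masked by a uniform pad used nowhere else. The replacement is therefore undetectable by the security of the generator.

At the end, all inactive rows are independent and uniform. Each active row is a fresh uniform label XORed with a function of earlier labels. The input labels and the last sign are also independent and uniform. Thus the whole string is uniform. ∎

*Proof of Theorem 2.* Apply Lemma 7 to the indicator $h$ of $\mathcal L$. We use the encryption scheme of [19], with $N$ the least power of two exceeding $n$. The public key is $(a,b)$ with $a$ uniform and $b=as+e$. A sign $\mu$ is encrypted as
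$$c=(c_1,c_2)=\big(as'+e',\ bs'+e''+\mathbf 1(\mu=-1)\lfloor q/2\rfloor\big),$$
written in binary, where $s,e,s',e',e''\sim\chi$. Two applications of the hypothesis show that, given the public key, an encryption of either sign is indistinguishable from a uniform element $c^*$ of $R_q^2$.

The sampler for $D$ contains the public key. It draws $z\sim U_{n'}$ and outputs $(z,c)$, where $c$ encrypts $h^*(z)$. The teacher computes $f(z,c)=h^*(z)$ on the hypercube, with its output clipped.

The residue $\mathrm{ct}(c_2-sc_1)$ is within $2N\beta^2+\beta+1$ of $0$ when $\mu=1$, and of $q/2$ when $\mu=-1$. After division by $q$, it is congruent modulo $1$ to an affine function $\theta$ of the bits of $c$ with coefficients bounded by $1$. For large $n$, then, $\theta$ is within $1/8$ of $\mathbb Z$ or of $\mathbb Z+1/2$ according to $\mu$. Since $\theta$ has polynomial range, a piecewise linear function with polynomially many pieces and slopes at most $8$ recovers $\mu$ exactly. This proves the first claim.

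For the second, Lemma 1 gives $\mathbb E[h^*(z)g(z,c)]\ge\delta$, where $g$ is computed from the public key and the fixed teacher. Replace $c$ by $c^*$, and then $z$ by $Z(y)$. Each replacement changes the expectation negligibly, so for all $y$ and large $n$,
$$h(y)\,\mathbb E\big[\eta\,g(Z(y),c^*)\big]\ge\delta/2.$$
For fixed random choices, $Z$ is affine on the hypercube. Lemma 2 now applies to $\Psi(y)=\eta\,g(Z(y),c^*)$. ∎

## 5 Depth vs. Norm

The proof in [7] compares the Lipschitz constants available at depths $d$ and $d-1$. We instead compare the numbers of random labels that the two depths can fit. Write $\chi_S(z)=\prod_{i\in S}z_i$. In this section $m$ is a new parameter.

**Lemma 8.** *A parity of at most $\Lambda^{2k}$ variables is computed on the hypercube by a network in $\mathrm{NN}_{\Lambda,k}$. If $d\ge2$ and $m2^m\le\Lambda^{2d}$, then every $F:\{\pm1\}^m\to\{\pm1\}$ is computed by a network in $\mathrm{NN}_{\Lambda,d}$, constructible in polynomial time from its truth table.*

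*Proof.* Let $\psi$ be the 1-Lipschitz triangle wave with $\psi(2j)=(-1)^j$. Then $\chi_S(z)=\psi(\sum_{i\in S}(1-z_i))$. For any $\lambda>0$, a neuron with the 1-Lipschitz activation $t\mapsto\lambda\psi(t/\lambda)$ and weights of norm $\lambda\sqrt{|S|}$ computes $\lambda\chi_S$.

For the first claim, take $\lambda=\Lambda^{1-k}$ and let each later layer multiply by $\Lambda$.

For the second, compute all $2^m$ scaled parities with $\lambda=\Lambda^{1-d}$. This layer has Frobenius norm at most $\lambda\sqrt{m2^m}\le\Lambda$. Give the second layer the weights $\Lambda\hat F(S)$, which have norm $\Lambda$ by Parseval's identity. Let each later layer multiply by $\Lambda$. ∎

The converse bound peels off one layer at a time, as in [15]. An extra step is needed because the student may choose its activations.

**Lemma 9.** *Let $X$ be a set of $M=2^m\ge2$ points of diameter at most $\rho$, where $\rho,\Lambda\ge1$. Let $\xi:X\to\{\pm1\}$ be uniformly random. For fixed $k$,*
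$$\mathbb E_\xi\sup_{g\in\mathrm{NN}_{\Lambda,k},\ |g|\le1}\Big|\frac1M\sum_{x\in X}\xi(x)g(x)\Big|=O\Big(\frac{\Lambda^k\rho\,m^{3/2}}{\sqrt M}\Big).$$

*Proof.* Fix $x_0\in X$. Subtract from each neuron its value at $x_0$, and divide layer $j$ by $\Lambda^j$. This expresses $\Lambda^{-k}(g(x)-g(x_0))$ as a network on $x-x_0$ with no biases and Frobenius norms at most $1$. Each neuron has its own activation from the set $\Sigma$ of 1-Lipschitz functions vanishing at zero.

Let $\mathcal H_j$ consist of all linear functionals of norm at most $1$ of the $j$th layer of such networks. These functions are bounded by $\rho$ on $X$. If $\|u\|\le1$ and $\|W\|_F\le1$, then the rows $W_i$ satisfy $\sum_i|u_i|\|W_i\|\le1$. Normalizing the rows and rescaling the activations therefore gives $\mathcal H_{j+1}\subseteq\mathrm{conv}(\Sigma\circ\mathcal H_j)$.

Define $\Gamma(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}M^{-1}\sum_x\omega_xh(x)$, with independent standard Gaussians $\omega_x$. Then $\Gamma(\mathcal H_0)\le\rho/\sqrt M$, and taking convex hulls does not change $\Gamma$.

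Replace each $\sigma\in\Sigma$ by its piecewise linear interpolant on $[-\rho,\rho]$ with mesh $\rho/M$. The interpolant is 1-Lipschitz, and the error is at most $\rho/M$. Expand it in dyadic tent functions of height one. Level $0$ has the two coefficients $\sigma(\pm\rho)$. Level $i$, for $1\le i\le m$, has $2^i$ coefficients of size at most $\rho2^{-i}$. The functions within one level have disjoint supports. The coefficient vectors thus satisfy
$$\|c(\sigma)\|_1\le(m+2)\rho,\qquad\|\sigma-\sigma'\|_\infty^2\le(m+1)\|c(\sigma)-c(\sigma')\|_2^2.$$

Also $|\sigma(h)-\sigma'(h')|^2\le2|h-h'|^2+2\|\sigma-\sigma'\|_\infty^2$. So the increments of the process $M^{-1}\sum_x\omega_x\sigma(h(x))$ have variance at most those of
$$\frac{\sqrt2}{M}\sum_x\omega_xh(x)+\sqrt{\frac{2(m+1)}M}\,\langle\omega',c(\sigma)\rangle,$$
where $\omega'$ is an independent standard Gaussian vector. The Sudakov–Fernique inequality gives
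$$\Gamma(\mathcal H_{j+1})\le\sqrt2\,\Gamma(\mathcal H_j)+O(\rho\,m^{3/2}/\sqrt M).$$

Iterate this $k$ times. The classes are symmetric, and Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. The constant $g(x_0)$ contributes at most $1/\sqrt M$. ∎

*Proof of Theorem 3.* Let $m$ be largest with $(m+1)2^{m+1}\le\Lambda^{2d}$. Then $m=O(\log\Lambda)$ and $M=2^m=\Omega(\Lambda^{2d}/\log\Lambda)$. For $k=d-1$ and $\rho=2\sqrt\Lambda$, the bound in Lemma 9 is $O(\Lambda^{-1/2}\log^2\Lambda)=o(1)$.

We may assume that every student satisfies $|g|\le1$, by composing its last activation with $\mathrm{clip}$. If $f=\pm1$, then error below $1-\varepsilon$ implies $\mathbb E_Dfg>\varepsilon/2$.

(a) By Lemma 9, fix $\xi:\{\pm1\}^m\to\{\pm1\}$ whose correlation with every such student on $m$ variables is $o(1)$. Put $n=\Lambda^6$. For $(r,z,b)\in\{\pm1\}^{n+m+1}$, let $f(r,z,b)=b\,\xi(z)$. For $S\subseteq[n]$, let $D_S$ choose $r$ and $z$ uniformly and set $b=\chi_S(r)\xi(z)$. On the support of $D_S$ we have $f=\chi_S(r)$. Lemma 8 places $f$ in $\mathrm{NN}_{\Lambda,d}$ and this parity in $\mathrm{NN}_{\Lambda,3}$.

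Write a student as $g=g_0(r,z)+b\,g_1(r,z)$. Then
$$\mathbb E_{D_S}fg=\mathbb E[\chi_S(r)g_0(r,z)]+\mathbb E[\xi(z)g_1(r,z)].$$
For fixed $r$, the function $g_1(r,\cdot)$ is half the difference of two students on $m$ variables, so the second term is $o(1)$. If $g$ succeeds for $S$, the first term is at least $\varepsilon/3$. By Bessel's inequality, one student succeeds for at most $9/\varepsilon^2$ sets $S$.

The rest is the usual counting argument for parities [3]. Let $U$ be uniform on the whole hypercube. For any query $\phi$,
$$\mathbb E_{D_S}\phi-\mathbb E_U\phi=\mathbb E_U[\phi\cdot b\,\xi(z)\chi_S(r)].$$
The functions $b\,\xi\chi_S$ are orthonormal, so this difference is smaller than $\tau^2$ in absolute value for all but $\tau^{-4}$ sets $S$. Whenever it is, $\mathbb E_U\phi$ is a valid answer, and we let the oracle return it. For uniformly random $S$, an algorithm making $Q$ queries then succeeds with probability at most $(Q\tau^{-4}+9/\varepsilon^2)2^{-n}$. Constant success probability forces $\max(Q,1/\tau)=2^{\Omega(n)}$.

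(b) Put $n=\Lambda$. We are given $nM$ uniform points of $\{\pm1\}^n$, labeled either by a parity with noise rate $\varepsilon/8$ or by independent uniform signs. For each prefix in $\{\pm1\}^m$, keep the first point with that prefix. All prefixes occur with probability at least $1-Me^{-n}$. Let $D$ be uniform on the $M$ retained points. By Lemma 8, construct $f\in\mathrm{NN}_{\Lambda,d}$ mapping each prefix to the label of its retained point.

In the first case, the parity is an $(\varepsilon,\mathrm{NN}_{\Lambda,1})$-compression with probability $1-o(1)$. In the second, Lemma 9 and Markov's inequality show that with probability $1-o(1)$ no $(1-\varepsilon,\mathrm{NN}_{\Lambda,d-1})$-compression exists. Running the supposed algorithm and checking its output therefore distinguishes the cases with constant advantage. A polynomial-time distinguisher between noisy parity labels and uniform labels yields a polynomial-time algorithm that recovers the parity [17]. This contradicts the LPN hypothesis. ∎

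## 6 Outlook

Under our assumptions, a known product distribution, a smooth and robust teacher, and the existence of an exact shallow student are together insufficient for depth compression. A positive result will need further information, such as how the teacher represents its function. The linear representation property of [4] is one assumption of this kind. Our teachers are constructed, and we make no claim that training produces them.

Two questions remain. Theorem 1 separates constant from logarithmic depth, while the larger gap of Theorem 2 uses a distribution containing ciphertexts. Can the larger gap be obtained over the uniform distribution from Ring-LWE and $\mathrm P\not\subseteq\mathrm{NC}$ alone? And can the depth-5 representation over the Gaussian be reduced to depth 3?

## References

1. Banerjee, A., Peikert, C., Rosen, A.: Pseudorandom functions and lattices. In: EUROCRYPT (2012)
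2. Bitansky, N., Goldwasser, S., Jain, A., Paneth, O., Vaikuntanathan, V., Waters, B.: Time-lock puzzles from randomized encodings. In: ITCS (2016)
3. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: STOC (1994)
4. Boix-Adserà, E.: Towards a theory of model distillation. arXiv:2403.09053 (2024)
5. Brakerski, Z., Lombardi, A., Segev, G., Vaikuntanathan, V.: Anonymous IBE, leakage resilience and circular security from new assumptions. In: EUROCRYPT (2018)
6. Bruck, J., Smolensky, R.: Polynomial threshold functions, AC⁰ functions, and spectral norms. SIAM J. Comput. **21**(1) (1992)
7. Burstein, W., Wilmes, J.: Obstacles to depth compression of neural networks. In: ICANN (2020)
8. Canetti, R., Chen, Y.: Constraint-hiding constrained PRFs for NC¹ from LWE. In: EUROCRYPT (2017)
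9. Chandra, A.K., Stockmeyer, L., Vishkin, U.: Constant depth reducibility. SIAM J. Comput. **13**(2) (1984)
10. Chen, S., Gollakota, A., Klivans, A.R., Meka, R.: Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258 (2022)
11. Cook, S.A., McKenzie, P.: Problems complete for deterministic logarithmic space. J. Algorithms **8**(3) (1987)
12. Daniely, A., Vardi, G.: From local pseudorandom generators to hardness of learning. In: COLT (2021)
13. Gentry, C., Gorbunov, S., Halevi, S.: Graph-induced multilinear maps from lattices. In: TCC (2015)
14. Ghazi, B., Manurangsi, P., Steinke, T.: Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912
15. Golowich, N., Rakhlin, A., Shamir, O.: Size-independent sample complexity of neural networks. In: COLT (2018)
16. Hinton, G., Vinyals, O., Dean, J.: Distilling the knowledge in a neural network. arXiv:1503.02531 (2015)
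17. Katz, J., Shin, J.S.: Parallel and concurrent security of the HB and HB⁺ protocols. In: EUROCRYPT (2006)
18. Lange, K.-J., McKenzie, P., Tapp, A.: Reversible space equals deterministic space. J. Comput. Syst. Sci. **60**(2) (2000)
19. Lyubashevsky, V., Peikert, C., Regev, O.: On ideal lattices and learning with errors over rings. J. ACM **60**(6) (2013)
20. Lyubashevsky, V., Wichs, D.: Simple lattice trapdoor sampling from a broad class of distributions. In: PKC (2015)
21. Micciancio, D., Peikert, C.: Trapdoors for lattices: Simpler, tighter, faster, smaller. In: EUROCRYPT (2012)
22. Peikert, C., Regev, O., Stephens-Davidowitz, N.: Pseudorandomness of Ring-LWE for any ring and modulus. In: STOC (2017)
23. Safran, I.: Every layer counts: An exponential L₂ depth hierarchy for ReLU networks. arXiv:2608.23877 (2026)
24. Vardi, G., Shamir, O.: Neural networks with small weights and depth-separation barriers. In: NeurIPS (2020)
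25. Wang, H.-Y., Wang, M., Ziyin, L.: Width-independent compressibility of deep neural networks. arXiv:2608.21752 (2026)
26. Yao, A.C.: How to generate and exchange secrets. In: FOCS (1986)
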